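\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^\intercal}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Almost Global Dissensus for Covariance-Driven\\ Opinion Dynamics on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the dissensus algorithm of Zhang, Al-Abri and Zhang, in which $N$ unit vectors in $\mathbb{R}^d$ follow the Oja principal component analysis (PCA) flow of their own covariance matrix. Their analysis is local for general $N$ and gives regions of attraction for $N\le3$. We prove that, for all $N,d\ge2$, every initial state outside a closed set of measure zero converges to dissensus, and we find the exact exponential rate. This remains true when the matrix shared by the agents is formed from the opinion differences along any connected weighted graph. For independent uniform initial opinions on a fixed network, the time to approach dissensus has a tail of exact order $t^{-(N-1)(d-1)/2}$. For such initial opinions on the complete graph, with the covariance normalized by $1/N$ and $d$ fixed, this time is $\frac{d+6}{4}\log N$ up to an error that is bounded in probability as $N\to\infty$.
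\end{abstract}

\section{Introduction}

A basic question about social networks is how a group whose members all follow the same rule can split into two opposing camps. When opinions are unit vectors, the camps are two antipodal points of a sphere, and the resulting state is called dissensus. For a rule to serve as a dissensus algorithm, stability of this state is not enough. The group should reach it from essentially any initial opinions, and one would like to know how long this takes.

Averaging protocols on connected undirected graphs achieve almost global consensus on spheres of dimension at least two \cite{MTG}. Dissensus is usually produced by antagonistic couplings \cite{Altafini,CLP}, and almost global results are available when attraction and repulsion follow a prescribed partition \cite{MGM}. Random pairwise updates with biased assimilation also polarize opinions \cite{ABH}. Zhang, Al-Abri and Zhang \cite{ZAZ} proposed a deterministic mechanism without negative weights, in which each agent runs the Oja flow \cite{Oja} for the current covariance of all opinions. They showed that consensus is unstable and gave a linearization argument for the local stability of dissensus. They derived regions of attraction for two agents, and for three agents on the circle, and left $N\ge4$ open. A related Oja-type model appears in \cite{ZAZ2}. Systems of this form move all agents by one normalized linear map. This reduction is due to Lohe \cite{Lohe}, in the spirit of Watanabe and Strogatz \cite{WS}, and Li \cite{Li} recently extended it to the mean-field equation. The reduction alone does not determine the long-time behavior, and we know of no almost global convergence result for the model of \cite{ZAZ} with general $N$.

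In this paper, we prove such a result for every number of agents and every dimension $d\ge2$. The difficulty is that no global Lyapunov function is known. With the uncentered second moment in place of the covariance $C$, the system would be a gradient flow. After centering, the gradient of $\tr C^2$ involves $C(v_i-\bar v)$, whereas the agents are driven by $Cv_i$. We use volume instead, as in Rantzer's density approach to almost global stability \cite{Rantzer}. The new ingredient is that the reduced flow on $d\times d$ matrices preserves the explicit measure $|\det g|^{1-2d}dg$. Under this measure, matrices with a large second singular value are rare. Consequently, along almost every trajectory only one singular value diverges, and this aligns the opinions along one axis.

The contributions are as follows. The first is almost global convergence to dissensus, with the exact rate, for the model of \cite{ZAZ} and for a version on connected weighted graphs in which the agents still share one matrix (Theorem~\ref{main}). The second is the exact order of the tail of the convergence time, for a fixed network and independent uniform initial opinions (Theorem~\ref{tail}). The third concerns such initial opinions on large complete networks, with fixed $d$ and normalized covariance (Theorem~\ref{large}). There the two camps form at time $\frac{d+2}{4}\log N$ and the last agent joins them at time $\frac{d+6}{4}\log N$, both up to errors bounded in probability.

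Section~\ref{formulation} formulates the problem. Section~\ref{local} treats the dynamics near consensus and dissensus, and Section~\ref{global} proves almost global convergence. Convergence times are studied in Section~\ref{times}, and Section~\ref{conclusion} concludes. Three of the proofs are deferred to Section~\ref{proofs}.

\section{Problem Formulation}\label{formulation}

There are $N\ge2$ agents, and agent $i$ holds an opinion $v_i\in\Sp\subset\mathbb{R}^d$, where $d\ge2$. The state is $v=(v_1,\dots,v_N)$. Each pair of agents carries a weight $w_{jk}=w_{kj}\ge0$.

\begin{assumption}\label{graph}
The graph whose edges are the pairs with $w_{jk}>0$ is connected, and $\sum_{j<k}w_{jk}\le\frac12$.
\end{assumption}

This assumption is in force throughout. Its second part can always be arranged by rescaling time. The opinions evolve according to
\begin{equation}\label{dyn}
\dot v_i=(I-v_iv_i\T)C(v)v_i,\qquad C(v)=\sum_{j<k}w_{jk}(v_j-v_k)(v_j-v_k)\T .
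\end{equation}
The \emph{complete network} is the case $w_{jk}=N^{-2}$, in which
\begin{equation}\label{cov}
C(v)=\frac1N\sum_k(v_k-\bar v)(v_k-\bar v)\T=\frac1N\sum_kv_kv_k\T-\bar v\bar v\T,\qquad \bar v=\frac1N\sum_kv_k .
\end{equation}

\begin{remark}
The complete network is the varying-covariance model of \cite{ZAZ}, except that the factor $1/N$ in front of the covariance is omitted there. Time $t$ in this paper therefore corresponds to time $t/N$ in \cite{ZAZ}.
\end{remark}

\begin{definition}[Consensus and Dissensus]
A state is in \emph{consensus} if $v_1=\dots=v_N$. It is in \emph{dissensus} if $v_i=\sigma_iq$ for all $i$, where $q\in\Sp$ and $\sigma\in\{\pm1\}^N$ is nonconstant.
\end{definition}

\begin{definition}[Convergence Time]
Let $0<\epsilon\le\frac12$. A state is in \emph{$\epsilon$-dissensus} if $\max_i|v_i-\sigma_iq|\le\epsilon$ for some such $q$ and $\sigma$. The time $T_\epsilon(v)\in[0,\infty]$ is the infimum of those $t\ge0$ after which the trajectory starting at $v$ is always in $\epsilon$-dissensus.
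\end{definition}

We aim to describe the set $\mathcal B$ of initial states whose trajectories converge to a dissensus state, and to estimate $T_\epsilon$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nu$ for the uniform probability measure on $\Sp$. The letter $c$ denotes positive constants that depend only on $d$ and may change from line to line. Put
\[
\kappa=\tr C(v)\in[0,2],\qquad \lambda_i=v_i\T C(v)v_i,\qquad \diam v=\max_{j,k}|v_j-v_k| .
\]
Let $\Gamma=(N-1)/w_{\min}$, where $w_{\min}$ is the least positive weight. The bound on the total weight and the Cauchy--Schwarz inequality along a path give
\begin{equation}\label{diam}
2\kappa\le(\diam v)^2\le\Gamma\kappa .
\end{equation}

\section{PCA-Based Opinion Dynamics near Consensus and Dissensus}\label{local}

If two unit vectors $y,z$ both solve $\dot y=(I-yy\T)Cy$ with the same symmetric matrix $C$, then
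\begin{equation}\label{pair}
\frac{d}{dt}|y-z|^2=2(y-z)\T C(y-z)-(y\T Cy+z\T Cz)\,|y-z|^2 ,
\end{equation}
because $y\T(y-z)=-z\T(y-z)=|y-z|^2/2$. Both results of this section follow from this identity.

\subsection{Repelling Consensus Equilibria}

\begin{lemma}\label{repel}
Along every trajectory, $\dot\kappa\le2\kappa^2$. If the initial state is not in consensus, then $\kappa(t)\ge\kappa_*:=1/(2d\Gamma)$ for all $t\ge d/\kappa(0)$.
\end{lemma}
\begin{proof}
Summing \eqref{pair} over the edges gives
\[
\dot\kappa=2\tr C^2-\sum_{j<k}w_{jk}(\lambda_j+\lambda_k)|v_j-v_k|^2 .
\]
Since $v_i\T(v_j-v_k)=\bigl(v_i-\frac12(v_j+v_k)\bigr)\T(v_j-v_k)$, we have $0\le\lambda_i\le(\diam v)^2\kappa\le\Gamma\kappa^2$. Also $\kappa^2/d\le\tr C^2\le\kappa^2$. Hence
\[
2\kappa^2/d-2\Gamma\kappa^3\le\dot\kappa\le2\kappa^2 .
\]
Whenever $0<\kappa\le\kappa_*$, it follows that $\frac{d}{dt}(1/\kappa)\le-1/d$. Thus $\kappa\ge\kappa_*$ at some time before $d/\kappa(0)$, and $\kappa$ cannot fall below $\kappa_*$ afterwards.
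\end{proof}

\subsection{Exponentially Stable Dissensus Equilibria}

For a nonconstant $\sigma\in\{\pm1\}^N$, define
\[
r_\sigma=\max_{i,j}|\sigma_iv_i-\sigma_jv_j|,\qquad \kappa_\sigma=4\sum_{j<k,\ \sigma_j\ne\sigma_k}w_{jk}\in(0,2].
\]

\begin{lemma}\label{attract}
If $r_\sigma(0)<\kappa_\sigma/18$, then for all $t\ge0$,
\[
e^{-1-\kappa_\sigma t}\,r_\sigma(0)\le r_\sigma(t)\le e^{1-\kappa_\sigma t}\,r_\sigma(0),\qquad |\dot v_i(t)|\le4r_\sigma(t).
\]
In particular, the trajectory converges to a dissensus state with signs $\sigma$.
\end{lemma}
\begin{proof}
Write $y_i=\sigma_iv_i$ and $r=r_\sigma$. For any $i$, the vectors $v_j-v_k$ and $(\sigma_j-\sigma_k)y_i$ have length at most $2$ and differ by at most $2r$. Hence $\|C-\kappa_\sigma y_iy_i\T\|\le4r$. This gives $|\dot v_i|\le4r$ and $|\lambda_i-\kappa_\sigma|\le4r$.

All the $y_i$ solve the same equation, so each pair either always coincides or never does. In the second case let $p=(y_i-y_j)/|y_i-y_j|$. Then $|p\T y_i|\le r/2$, so $0\le p\T Cp\le\kappa_\sigma r^2/4+4r\le5r$. By \eqref{pair},
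\begin{equation}\label{logpair}
\Bigl|\frac{d}{dt}\log|y_i-y_j|+\kappa_\sigma\Bigr|\le9r .
\end{equation}
The condition $r<\kappa_\sigma/18$ therefore persists, and $r(t)\le r(0)e^{-\kappa_\sigma t/2}$. It follows that $\int_0^\infty9r\,dt\le1$, and integrating \eqref{logpair} gives both bounds on $r$. The velocities are integrable, so the trajectory converges, and its limit has $r=0$.
\end{proof}

\begin{remark}
The linearization in \cite{ZAZ} examines the diagonal blocks $\partial\dot v_i/\partial v_i$ of the Jacobian. Lemma~\ref{attract} does not rely on it and accounts for the coupling between agents. Dissensus states are not isolated, since $q$ is arbitrary, so asymptotic stability refers to the set of these states.
\end{remark}

\section{PCA-Based Opinion Dynamics from Almost All Initial States}\label{global}

In this section, we first give a condition for convergence in terms of a matrix flow. We then use an invariant measure to show that the condition almost always holds.

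\subsection{Matrix Representation of the Dynamics}

An invertible real matrix $g\in\GL$ acts on states by $g\cdot v=(gv_i/|gv_i|)_{i=1}^N$. This action preserves the set of non-consensus states. Let $a_1(g)\ge\dots\ge a_d(g)$ be the logarithms of the singular values of $g$.

From now on $v$ denotes an initial state that is not in consensus, and $v(t)$ its trajectory. Define $\Phi_t=\Phi_t(v)$ by
\[
\dot\Phi_t=C(v(t))\Phi_t,\qquad\Phi_0=I .
\]
Differentiating $\Phi_tv_i/|\Phi_tv_i|$ and using uniqueness of solutions gives the representation of \cite{Lohe,Li}:
\begin{equation}\label{lift}
v(t)=\Phi_t\cdot v,\qquad \frac{d}{dt}\log|\Phi_tv_i|=\lambda_i(t).
\end{equation}
As $C$ is positive semidefinite, $\Phi_t\T\Phi_t$ is nondecreasing as a quadratic form. So each $a_j(t):=a_j(\Phi_t)$ is nonnegative and nondecreasing. Liouville's formula and Lemma~\ref{repel} give
\begin{equation}\label{tau}
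\sum_ja_j(t)=\tau(t):=\int_0^t\kappa(t')\,dt'\ge\kappa_*\bigl(t-d/\kappa(0)\bigr).
\end{equation}
Define
\[
\alpha(v)=\lim_{t\to\infty}a_2(t),\qquad\omega(v)=\lim_{t\to\infty}a_d(t),\qquad 0\le\omega\le\alpha\le\infty .
\]
The matrices $Q_t=(\Phi_t\T\Phi_t)^{-1}$ decrease to a limit $Q_\infty$. By \eqref{tau}, $a_1(t)\to\infty$. If $\alpha<\infty$, the kernel of $Q_\infty$ is therefore a line. In that case let $u=u(v)$ be a unit vector spanning it, and put
\[
\beta(v)=\min_i|u\T v_i|,\qquad f_t=\Phi_tu/|\Phi_tu| .
\]
Any condition on $u$ or $\beta$ below includes the requirement $\alpha<\infty$.

\begin{lemma}\label{axis}
Suppose $\alpha<\infty$. Then
\begin{equation}\label{norm}
|\Phi_tv_i|\le|u\T v_i|\,e^{a_1(t)}+e^\alpha .
\end{equation}
If $u\T v_i\neq0$ and $\sigma_i$ is its sign, then
\begin{equation}\label{align}
|v_i(t)-\sigma_if_t|\le\frac{4e^{d\alpha-\tau(t)}}{|u\T v_i|}.
\end{equation}
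If $\beta>0$, then $\sigma$ is nonconstant and $v\in\mathcal B$.
\end{lemma}
\begin{proof}
Let $u_t$ be a top right singular vector of $\Phi_t$. Since $Q_t\to Q_\infty$, its sign can be chosen so that $u_t\to u$. Take $y\perp u$ and $t'\ge t$, and let $y'$ be the projection of $y$ onto $u_{t'}^\perp$. Then $|\Phi_ty'|\le|\Phi_{t'}y'|\le e^\alpha|y|$. Letting $t'\to\infty$ gives $|\Phi_ty|\le e^\alpha|y|$. Consequently
\begin{equation}\label{rankone}
|\Phi_tz-(u\T z)\Phi_tu|\le e^\alpha\qquad\text{for all }z\in\Sp .
\end{equation}
Taking $z=v_i$ proves \eqref{norm}, and taking $z=u_t$ gives $|\Phi_tu|\ge e^{a_1(t)}-e^\alpha$.

Nonzero vectors satisfy $\bigl|p/|p|-p'/|p'|\bigr|\le2|p-p'|/|p'|$. If $e^{a_1(t)}\ge2e^\alpha$, this inequality and \eqref{rankone} yield
\[
|v_i(t)-\sigma_if_t|\le4e^{\alpha-a_1(t)}/|u\T v_i| .
\]
Otherwise the same bound holds because its right side exceeds $2$. Now \eqref{align} follows from $a_1(t)\ge\tau(t)-(d-1)\alpha$.

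Let $\beta>0$. By \eqref{tau} and \eqref{align}, $\sigma_iv_i(t)-f_t\to0$ for all $i$. If $\sigma$ were constant, then $\kappa(t)\to0$, contrary to Lemma~\ref{repel}. Hence $\sigma$ is nonconstant and $r_\sigma(t)\to0$, so Lemma~\ref{attract} applies from some time on.
\end{proof}

\subsection{Invariant Measure of the Matrix Flow}

Fix a non-consensus state $x$. On $\GL$ consider the vector field and the measure
\[
X(g)=C(g\cdot x)\,g,\qquad d\mu=|\det g|^{1-2d}\,dg,
\]
where $dg$ is Lebesgue measure on $\mathbb{R}^{d\times d}$. By \eqref{lift}, the integral curve of $X$ starting at $g$ is $\Phi_t(g\cdot x)g$.

\begin{lemma}\label{divergence}
We have $\dv X(g)=(2d-1)\kappa(g\cdot x)$ and $\dv\bigl(|\det g|^{1-2d}X\bigr)=0$.
\end{lemma}
\noindent The proof is given in Section~\ref{proofs}.

\medskip
We use the following standard change of variables \cite{ER}. Under $g=O_1\diag(s_j)O_2\T$, with $s_1>\dots>s_d>0$, Lebesgue measure is a constant multiple of $\prod_{i<j}(s_i^2-s_j^2)\,ds\,dO_1\,dO_2$. Here $dO_1$ and $dO_2$ are Haar measures on the orthogonal group. With $s_j=e^{a_j}$ we obtain
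\begin{equation}\label{svd}
d\mu=c\,\exp\Bigl(-2\sum_{j=2}^d(j-1)a_j\Bigr)\prod_{i<j}\bigl(1-e^{-2(a_i-a_j)}\bigr)\,da\,dO_1\,dO_2 .
\end{equation}
Let $U=\{g\in\GL:\ 0\le a_d(g)\le a_1(g)\le1\}$.

\begin{lemma}\label{transport}
Let $\ell\in\mathbb{R}$ and $s\ge0$, and let $Z=-Z\subset\Sp$ be open. With $\kappa,\alpha,\omega,u$ evaluated at the initial state $g\cdot x$,
\begin{align}
\int_U\kappa\,\mathbf 1\{\omega>\ell,\ \alpha>\ell+s\}\,d\mu(g)&\le c\,e^{-d(d-1)\ell-2s},\label{tr1}\\
\int_U\kappa\,\mathbf 1\{\omega>\ell,\ g\T u/|g\T u|\in Z\}\,d\mu(g)&\le c\,e^{-d(d-1)\ell}\,\nu(Z).\label{tr2}
\end{align}
\end{lemma}
\begin{proof}
Let $\Psi_\theta$ be the flow of the smooth field $X(g)/\kappa(g\cdot x)$. It multiplies determinants by $e^\theta$, and it is complete because $\|C/\kappa\|\le1$. By Lemma~\ref{divergence} and Liouville's theorem, it preserves the measure $\kappa(g\cdot x)\,d\mu(g)$. Moreover, $\Psi_\theta(g)=\Phi_t(g\cdot x)g$, where $t$ is determined by $\tau(t)=\theta$. This $t$ exists by \eqref{tau} and tends to infinity with $\theta$.

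Let $W_\theta$ be the set of matrices $h$ that have a top right singular vector in $Z$ and satisfy
\[
\theta\le\sum_ja_j(h)\le\theta+d,\qquad a_d(h)>\ell,\qquad a_2(h)>\ell+s .
\]
In \eqref{svd}, bound the product by $1$. For fixed $a_2,\dots,a_d$, the variable $a_1$ lies in an interval of length $d$. Integration over $O_2$ contributes the factor $\nu(Z)$. Hence, uniformly in $\theta$,
\begin{equation}\label{W}
\mu(W_\theta)\le c\,\nu(Z)\int_{\ell+s}^\infty e^{-2a}\,da\ \prod_{j=3}^d\int_\ell^\infty e^{-2(j-1)a}\,da\le c\,\nu(Z)\,e^{-d(d-1)\ell-2s}.
\end{equation}
Suppose that every $g$ in a measurable set $E$ satisfies $\Psi_\theta(g)\in W_\theta$ for all large $\theta$. Then Fatou's lemma, invariance and $\kappa\le2$ give
\begin{equation}\label{fatou}
\int_E\kappa\,d\mu\le\liminf_{\theta\to\infty}\int_{\Psi_\theta^{-1}(W_\theta)}\kappa\,d\mu\le2\sup_\theta\mu(W_\theta).
\end{equation}

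For $g\in U$ we have $a_j(\Phi_tg)\ge a_j(\Phi_t)$ and $\sum_ja_j(\Psi_\theta(g))\in[\theta,\theta+d]$. So \eqref{fatou} applies to the set in \eqref{tr1}, with $Z=\Sp$. If $\alpha<\infty$, then
\[
\bigl((\Phi_tg)\T\Phi_tg\bigr)^{-1}\to g^{-1}Q_\infty(g\T)^{-1},
\]
and the kernel of the limit is spanned by $g\T u$. The top right singular vector of $\Phi_tg$ thus converges, up to sign, to $g\T u/|g\T u|$. Since $Z$ is open, \eqref{fatou} applies to the set in \eqref{tr2}, with $s=0$. Both claims now follow from \eqref{W}.
\end{proof}

To apply \eqref{tr2}, note that for $g\in U$, $v=g\cdot x$ and $z=g\T u/|g\T u|$ we have $z\T x_i=(u\T v_i)\,|gx_i|/|g\T u|$. Therefore
\begin{equation}\label{compare}
e^{-1}\beta(g\cdot x)\le\min_i|z\T x_i|\le e\,\beta(g\cdot x).
\end{equation}

\subsection{Almost Global Convergence for the $N$-Agent Network}

\begin{theorem}\label{main}
Let $N,d\ge2$, and let Assumption~\ref{graph} hold.
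\begin{enumerate}
\item[(i)] The set $\mathcal B$ of initial states from which \eqref{dyn} converges to a dissensus state is open and has full measure in $(\Sp)^N$.
\item[(ii)] For every non-consensus state $x$, we have $g\cdot x\in\mathcal B$ for Lebesgue almost every $g\in\GL$.
\item[(iii)] If a nonconstant trajectory converges to the dissensus state $(\sigma_iq)_i$, then $e^{\kappa_\sigma t}\max_i|v_i(t)-\sigma_iq|$ stays between two positive constants for $t\ge0$. For the complete network with camps of sizes $N_1$ and $N_2$, the rate is $\kappa_\sigma=4N_1N_2/N^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{attract}, a state is in $\mathcal B$ exactly when its trajectory enters one of the open sets $\{r_\sigma<\kappa_\sigma/18\}$. So $\mathcal B$ is open. The same lemma gives (iii), because after the entry time
\[
\tfrac12r_\sigma(t)\le\max_i|v_i(t)-\sigma_iq|\le4\int_t^\infty r_\sigma(t')\,dt',
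\]
and a nonconstant trajectory never reaches an equilibrium.

For (ii), take $\ell=-1$ in Lemma~\ref{transport}, so that $\omega>\ell$ always holds. Recall that $\kappa(g\cdot x)>0$. Letting $s\to\infty$ in \eqref{tr1} shows that $\alpha(g\cdot x)<\infty$ for almost every $g\in U$. Next use \eqref{tr2} with $Z=\{z:\min_i|z\T x_i|<b\}$ and let $b\to0$. By \eqref{compare}, $\beta(g\cdot x)>0$ for almost every $g\in U$. Lemma~\ref{axis} gives $g\cdot x\in\mathcal B$ for these $g$. Since $U$ has nonempty interior, countably many sets $Ug_0$ cover $\GL$. Applying the conclusion to each state $g_0\cdot x$ proves (ii).

Consensus states form a null set. By (ii) and Fubini's theorem, there is a $g$ such that $g\cdot x\in\mathcal B$ for almost every $x$. The map $x\mapsto g\cdot x$ is a diffeomorphism of $(\Sp)^N$, so $\mathcal B$ has full measure.
\end{proof}

\begin{remark}
It is not enough to exclude consensus states. In the complete network with $N\ge3$, place the opinions at the vertices of a regular polygon on a great circle. Then $C$ is half the orthogonal projector onto the plane of the circle, so the state is an equilibrium that is in neither consensus nor dissensus. By (ii), however, arbitrarily small linear distortions of this state converge to dissensus.
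\end{remark}

\section{Convergence Time from Random Initial States}\label{times}

In this section, the initial opinions are independent with law $\nu$. We first turn Lemma~\ref{transport} into probability bounds with explicit dependence on $N$. Put
\[
t_N=\frac{d+2}{4}\log N .
\]

\begin{lemma}\label{prob}
Let $k>0$, $\ell\in\mathbb{R}$, $s\ge0$ and $0<b\le1$. Define the event $G=\{\kappa(0)\ge k,\ \omega>\ell\}$ and the number $\Lambda=k^{-1}e^{(d-1)(t_N-d\ell)}$. Then
\[
\PP(G,\ \alpha>\ell+s)^2\le c\Lambda e^{-2s},\qquad
\PP(G,\ \beta<b)^2\le c\Lambda Nb,\qquad
\PP(G,\ \beta>b)^2\le c\Lambda e^{-Nb/c}.
\]
\end{lemma}
\noindent The proof is given in Section~\ref{proofs}.

\subsection{Tail of the Convergence Time for a Fixed Network}

\begin{theorem}\label{tail}
Fix $N,d\ge2$, weights satisfying Assumption~\ref{graph}, and $0<\epsilon\le\frac12$. For independent uniform initial opinions, there are $A_1,A_2>0$ such that, for all large $t$,
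\[
A_1\,t^{-(N-1)(d-1)/2}\le\PP(T_\epsilon>t)\le A_2\,t^{-(N-1)(d-1)/2}.
\]
In particular, $\mathbb{E}\,T_\epsilon<\infty$ if and only if $(N-1)(d-1)>2$.
\end{theorem}
\begin{proof}
By \eqref{diam}, $\kappa$ is comparable to $\max_i|v_i-v_1|^2$. Conditioning on $v_1$ shows that $\PP(\kappa(0)<k)$ is of exact order $k^{(N-1)(d-1)/2}$ as $k\to0$.

A state in $\epsilon$-dissensus has diameter at least $1$, and hence $\kappa\ge1/\Gamma$. Lemma~\ref{repel} gives $1/\kappa(t)\ge1/\kappa(0)-2t$. Thus $\kappa(0)<1/(2t+\Gamma)$ implies $T_\epsilon>t$, which proves the lower bound.

Letting $s\to\infty$ and $b\to0$ in Lemma~\ref{prob}, with $\ell=-1$ and arbitrary $k$, shows that almost surely $\alpha<\infty$ and $\beta>0$. Then \eqref{tau} and Lemma~\ref{axis} give
\[
T_\epsilon\le\frac{d}{\kappa(0)}+\frac1{\kappa_*}\Bigl(d\alpha+\log\frac4{\epsilon\beta}\Bigr).
\]
If $T_\epsilon>t$ and $\kappa(0)\ge2d/t$, it follows that $\alpha>\kappa_*t/(4d)$ or $\beta<4\epsilon^{-1}e^{-\kappa_*t/4}$. By Lemma~\ref{prob} with $k=2d/t$ and $\ell=-1$, this case has probability exponentially small in $t$. The remaining case $\kappa(0)<2d/t$ has probability of the stated order.
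\end{proof}

\subsection{Two Thresholds for Large Complete Networks}

For the complete network $\tr C=1-|\bar v|^2\le1$. The value $\|C\|=1$ is attained exactly at dissensus states with two equal camps, while $C=I/d$ has no preferred axis. So $C$ measures the polarization of the population as a whole, whereas $T_\epsilon$ waits for every agent.

\begin{theorem}\label{large}
Consider the complete network \eqref{cov} with independent uniform initial opinions. For every $d\ge2$, $0<\epsilon\le\frac12$ and $\delta>0$ there are $K$ and $N_0$ such that, for $N\ge N_0$, the following all hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\|C(v(t))-I/d\|\le\epsilon$ for $0\le t\le\frac{d+2}4\log N-K$;
\item[(ii)] $\|C(v(t))\|\ge1-\epsilon$ for $t\ge\frac{d+2}4\log N+K$;
\item[(iii)] $\bigl|T_\epsilon-\frac{d+6}4\log N\bigr|\le K$.
\end{enumerate}
\end{theorem}
\noindent The proof is given in Section~\ref{proofs}.

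\begin{remark}
Part (i) reflects the growth of sampling fluctuations of size $N^{-1/2}$ under a linear instability, a mechanism also used for transformer models in \cite{BPA}. The invariant measure shows that the nonlinear phase adds only a bounded delay. The extra $\log N$ in (iii) is spent by the agent that starts closest to the hyperplane $u^\perp$ separating the camps. In the time scale of \cite{ZAZ}, the two thresholds are $\frac{(d+2)\log N}{4N}$ and $\frac{(d+6)\log N}{4N}$, with windows of order $1/N$.
\end{remark}

\section{Conclusion}\label{conclusion}

The covariance-driven Oja flow reaches dissensus from almost every initial state, for all $N,d\ge2$. The invariant measure behind this result also gives sharp convergence times for independent uniform initial opinions. The argument requires all agents to use the same matrix. It does not cover networks in which each agent computes a separate covariance from its own neighbors.

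\section{Proofs}\label{proofs}

\subsection*{Proof of Lemma~\ref{divergence}}

Fix $g$, and write $v=g\cdot x$ and $P_j=I-v_jv_j\T$. Parametrize tangent vectors at $g$ as $Ag$, with $A\in\mathbb{R}^{d\times d}$. The derivative of $v_j$ in the direction $Ag$ is $P_jAv_j$. With $z_{jk}=v_j-v_k$, the derivative of $C$ in this direction is therefore
\[
L(A)=\sum_{j<k}w_{jk}\Bigl[(P_jAv_j-P_kAv_k)z_{jk}\T+z_{jk}\bigl(v_j\T A\T P_j-v_k\T A\T P_k\bigr)\Bigr].
\]
The derivative of $X$ sends $Ag$ to $(CA+L(A))g$. So $\dv X$ is the trace of the linear map $A\mapsto CA+L(A)$ on $\mathbb{R}^{d\times d}$.

Evaluation on matrix units shows that $A\mapsto YAY'$ has trace $\tr Y\tr Y'$, and that $A\mapsto YA\T Y'$ has trace $\tr(Y\T Y')$. Hence:
\begin{itemize}
\item $A\mapsto CA$ has trace $d\kappa$;
\item $A\mapsto P_jAv_jz\T$ has trace $(d-1)z\T v_j$;
\item $A\mapsto zv_j\T A\T P_j$ has trace $z\T P_jv_j=0$.
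\end{itemize}
Thus $L$ has trace $(d-1)\sum_{j<k}w_{jk}|z_{jk}|^2=(d-1)\kappa$, and $\dv X=(2d-1)\kappa$. The derivative of $\log|\det g|$ along $X$ is $\tr C=\kappa$, which gives the second identity. \qed

\subsection*{Proof of Lemma~\ref{prob}}

Let $\eta=N^{-1/2}$ and $U_N=\{g\in U:a_1(g)-a_d(g)\le\eta\}$. This set contains the region where $a_d\in[0,\frac12]$ and each gap $a_j-a_{j+1}$ lies in $[\eta/(4d),\eta/(2d)]$. By \eqref{svd},
\begin{equation}\label{UN}
\mu(U_N)\ge c^{-1}\eta^{(d-1)+d(d-1)/2}=c^{-1}e^{-(d-1)t_N}.
\end{equation}

If $y$ has law $\nu$, then $gy/|gy|$ has density $p_g(z)=|\det g|^{-1}|g^{-1}z|^{-d}$ with respect to $\nu$. For $g\in U_N$ we have $|\log p_g|\le d\eta$, and so
\[
\int p_g^{-1}\,d\nu=1+\int\frac{(p_g-1)^2}{p_g}\,d\nu\le1+\frac cN .
\]
Let $x$ have law $\nu^{\otimes N}$, and let $E$ be a Borel set of states. The Cauchy--Schwarz inequality gives
\[
\PP(x\in E)^2\le\Bigl(\int p_g^{-1}\,d\nu\Bigr)^N\int_E\prod_ip_g(x_i)\,d\nu^{\otimes N}\le c\,\PP(g\cdot x\in E).
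\]
Suppose that $\kappa\ge k$ on $E$. Averaging over $g\in U_N$ and using \eqref{UN}, we get
\begin{equation}\label{average}
\PP(x\in E)^2\le c\,k^{-1}e^{(d-1)t_N}\,\mathbb{E}\int_U\kappa(g\cdot x)\,\mathbf 1_E(g\cdot x)\,d\mu(g).
\end{equation}
The first claim follows from \eqref{average} and \eqref{tr1}.

For the other two claims, apply \eqref{tr2} for each fixed $x$. By \eqref{compare}, we may take $Z$ to be, respectively,
\[
Z_-=\{z:\min_i|z\T x_i|<eb\},\qquad Z_+=\{z:\min_i|z\T x_i|>b/e\}.
\]
For a unit vector $z$, the slab $\{y:|z\T y|\le b'\}$ has $\nu$-measure at most $cb'$, and at least $b'/c$ if $b'\le1$. A union bound gives $\nu(Z_-)\le cNb$. Independence and Fubini's theorem give $\mathbb{E}\,\nu(Z_+)\le e^{-Nb/c}$. Substituting in \eqref{average} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{large}}

The constants $R,K_0,s,B,K$ below are chosen in this order and depend only on $d,\epsilon,\delta$. Finally $N$ is taken sufficiently large.

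\medskip\noindent\emph{Step 1: Sampling error.}
Let $\nu_N$ be the empirical measure of the initial opinions. Let $\mathcal S$ consist of all sets $\{y\in\Sp:y\T Ay>0\}$ and their intersections with half-spaces $\{p\T y>0\}$. Put $\rho=\sup_{S\in\mathcal S}|\nu_N(S)-\nu(S)|$. These sets are intersections of at most two positivity sets of polynomials of degree at most two, so the Vapnik--Chervonenkis dimension of $\mathcal S$ is bounded in terms of $d$. For a class of dimension $V$, the expected supremum is at most an absolute constant times $\sqrt{V/N}$ \cite[Theorem~8.3.23]{Vershynin}. Choose $R$ so that the event
\[
G_0=\{\rho\le R/\sqrt N\}
\]
has probability at least $1-\delta/2$. We work on $G_0$.

For $g\in\GL$ and $f\in\Sp$, the function $\phi(y)=f\T gy/|gy|$ is odd and bounded by $1$. For $b>0$, its level sets $\{\pm\phi>b\}$ and $\{\phi^2>b\}$ belong to $\mathcal S$. Integrating over $b\in(0,1)$ gives $|\int\phi\,d\nu_N|\le2\rho$ and $|\int\phi^2\,d(\nu_N-\nu)|\le\rho$. Define
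\[
M(g)=\int\frac{gyy\T g\T}{|gy|^2}\,d\nu(y).
\]
Taking $g=\Phi_t$ and using \eqref{cov}, we obtain for all $t\ge0$
\begin{equation}\label{sampling}
|\bar v(t)|\le2\rho,\qquad\|C(v(t))-M(\Phi_t)\|\le\rho+4\rho^2\le5\rho .
\end{equation}
In particular $1-4\rho^2\le\kappa(t)\le1$. For large $N$ it follows that $\kappa(0)\ge\frac12$ and
\begin{equation}\label{clock}
t-1\le\tau(t)\le t\qquad\text{for }0\le t\le\sqrt N .
\end{equation}

\medskip\noindent\emph{Step 2: The isotropic phase.}
If $g=O_1\diag(e^{a_j})O_2\T$, then by symmetry $M(g)=O_1\diag(M_j)O_1\T$, where
\[
M_j=\int\frac{e^{2a_j}y_j^2}{\sum_ke^{2a_k}y_k^2}\,d\nu(y).
\]
Put $\Delta=a_1-a_d$, $\bar a=\frac1d\sum_ja_j$ and $\gamma=2/(d+2)$. The integrand is unchanged by a common shift of the $a_k$, and its second derivatives in $a$ are uniformly bounded. The moment $\int y_j^2y_k^2\,d\nu$ equals $3/(d(d+2))$ for $j=k$ and $1/(d(d+2))$ otherwise. Taylor's formula therefore gives
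\begin{equation}\label{taylor}
\bigl|M_j-1/d-\gamma(a_j-\bar a)\bigr|\le c\Delta^2 .
\end{equation}

Now take $g=\Phi_t$. The functions $a_1(t)$ and $a_d(t)$ are locally Lipschitz. At a point of differentiability, each has derivative $f\T Cf$, where $f$ is a corresponding left singular vector. Indeed, $\log|\Phi_{t'}\T f|$ lies between $a_d(t')$ and $a_1(t')$, touches the relevant one at $t'=t$, and has derivative $f\T Cf$ there. By \eqref{sampling} and \eqref{taylor}, for almost every $t$,
\[
\dot\Delta\le\gamma\Delta+c_0\Delta^2+10\rho ,
\]
where $c_0>0$ depends only on $d$. So $z=\Delta+10\rho/\gamma$ satisfies $\dot z\le\gamma z+c_0z^2$, and $\zeta=z/(\gamma+c_0z)$ satisfies $\dot\zeta\le\gamma\zeta$. Since $\Delta(0)=0$ and $e^{\gamma t_N}=\sqrt N$,
\[
\frac{z(t)}{\gamma+c_0z(t)}\le10\gamma^{-2}R\,e^{\gamma(t-t_N)} .
\]
We can therefore choose $K_0\ge0$ so that $\Delta(t)\le1$ and $\|M(\Phi_t)-I/d\|\le\epsilon/2$ for all $0\le t\le t_0:=t_N-K_0$. Together with \eqref{sampling}, this proves (i) for any $K\ge K_0$.

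Set $\ell=t_0/d-2$. By \eqref{clock},
\begin{equation}\label{ell}
\omega\ge a_d(t_0)\ge\tau(t_0)/d-1>\ell,\qquad t_N-d\ell=K_0+2d .
\end{equation}

\medskip\noindent\emph{Step 3: Formation of the camps.}
Apply Lemma~\ref{prob} with this $\ell$ and $k=\frac12$. By Step 1 and \eqref{ell}, $G_0\subset G$ and $\Lambda$ does not depend on $N$. Hence there are $s$ and $B$ such that, with probability at least $1-\delta$, the event $G_0$ occurs and
\begin{equation}\label{good}
\alpha\le\ell+s,\qquad\frac1{BN}\le\beta\le\frac BN .
\end{equation}
We work on this event from now on. By Lemma~\ref{axis}, the signs $\sigma_i$ are not all equal, and
\begin{equation}\label{align2}
|v_i(t)-\sigma_if_t|\le\frac{4e^{ds+t_N-\tau(t)}}{|u\T v_i|}.
\end{equation}

Let $t\ge t_N+K$. Then $\tau(t)\ge t_N+K-1$, by \eqref{clock} and the monotonicity of $\tau$. Every agent with $|u\T v_i|\ge e^{-K/2}$ is thus within $4e^{ds+1-K/2}$ of $\pm f_t$. The slab $\{|u\T y|<e^{-K/2}\}$ belongs to $\mathcal S$, so the other agents form a fraction at most $ce^{-K/2}+\rho$. For large $K$ and then large $N$, we conclude that
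\[
f_t\T C(v(t))f_t\ge\frac1N\sum_i\bigl(f_t\T v_i(t)\bigr)^2-4\rho^2\ge1-\epsilon .
\]
This proves (ii).

\medskip\noindent\emph{Step 4: The last agent.}
Put $t_1=t_N+\log N=\frac{d+6}4\log N$. For $t\ge t_1+K$, the right side of \eqref{align2} is at most $4Be^{ds+1-K}$ for every $i$. Hence $T_\epsilon\le t_1+K$ when $K$ is large.

For the lower bound, put $T'=\max(T_\epsilon,t_0)$ and $K_1=5\log(Be^{K_0+2d}+e^s)>0$. We claim that $T'\ge t_1-K_1$, and may assume $T'\le t_1$. Choose $i$ with $|u\T v_i|=\beta$. By \eqref{clock} and \eqref{ell},
\[
a_1(t_1)\le t_1-(d-1)\ell=\ell+\log N+K_0+2d .
\]
So \eqref{norm} and \eqref{good} give
\[
|\Phi_{t_1}v_i|\le e^\ell\bigl(Be^{K_0+2d}+e^s\bigr)=e^{\ell+K_1/5}.
\]
For $t>T'$ the state is in $\epsilon$-dissensus, so $|v_i(t)\T v_k(t)|\ge1-2\epsilon^2\ge\frac12$ for all $k$. By \eqref{cov} and \eqref{sampling}, $\lambda_i(t)\ge\frac14-4\rho^2\ge\frac15$. Also $|\Phi_{T'}v_i|\ge e^{a_d(t_0)}\ge e^\ell$. Integrating \eqref{lift} from $T'$ to $t_1$ yields
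\[
|\Phi_{t_1}v_i|\ge e^{\ell+(t_1-T')/5}.
\]
Comparing the two bounds proves the claim. For large $N$ we have $t_1-K_1>t_0$, and therefore $T_\epsilon=T'\ge t_1-K_1$. Taking $K\ge K_1$ proves (iii). \qed

\end{document}
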